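# Higher-Order Temporal Variability in Dynamic Online Learning: A Computational Barrier at Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with full information, playing a minimizer of the last loss gives dynamic regret bounded by the temporal variability, the total size of the first differences of the losses. We ask whether differences of order $k$ can take their place. For $k=2$, the same greedy strategy already achieves this. For $k\ge3$, it is possible in principle but computationally intractable. Suppose that the variability of order $k$ is at most $V$, and that the learner makes $Q\ge\mathrm{poly}(d,T)$ queries per round, each of which may be an exact implicit update. We prove that the minimax regret in dimension $d$ is

$$
1+\min\Big\{T^{1-2/k}V^{2/k},\ \Big(1+\frac d{\ln Q}\Big)V\Big\},
$$

up to constants depending only on $k$. The greedy strategy attains the first term, so in high dimension it is optimal at every order. Access to the source code of the losses does not remove the barrier: a polynomial-time learner with regret $d^{1-\eta}V$ plus lower-order terms would imply $\mathsf{NP}\subseteq\mathsf{P/poly}$.

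## 1 Introduction

A learner chooses points $x_1,\dots,x_T$ in a convex set $\mathcal V\subset\mathbb R^d$. After choosing $x_t$, it pays $\ell_t(x_t)$ and gains access to the convex loss $\ell_t$. Its *dynamic regret* against $u_1,\dots,u_T$ is $\sum_t(\ell_t(x_t)-\ell_t(u_t))$. We study guarantees that hold against all comparators, that is, bounds on

$$
R_T\triangleq\sum_{t=1}^T\Big(\ell_t(x_t)-\min_{\mathcal V}\ell_t\Big).
$$

Such bounds require some regularity in time. Write $D\ell_t=\ell_t-\ell_{t-1}$, and define the *temporal variability of order $k$* as

$$
V_T^{(k)}\triangleq\sum_{t=k+1}^T\max_{x\in\mathcal V}|D^k\ell_t(x)|.
$$

The case $k=1$ is the usual temporal variability of Besbes et al. (2015). Campolongo and Orabona (2021) show that the greedy strategy and implicit Online Mirror Descent have regret $O(1+V_T^{(1)})$. They also explain why a gradient per round cannot give this bound. What makes it possible is an update that minimizes the loss itself.

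First differences charge for every change, including steady trends and slow cycles. If $\ell_t(x)=f(x,ht)$ samples a function that is smooth in time, then $V_T^{(k)}=O(Th^k)$, which is far below $Th$ for small $h$. This suggests the following question.

*Is the ability to minimize the losses exactly also enough to obtain regret $O(1+V_T^{(k)})$?*

**Contributions.** The answer is yes for $k=2$ and no for every $k\ge3$.

- In Section 4, we show that the greedy strategy satisfies $R_T\le3+V_T^{(2)}$. This gives the rate $T^{1-2/k}(V_T^{(k)})^{2/k}$ at every higher order.
- In Section 5, we show that $Q$ evaluations per round give regret $O(1+(1+d/\ln Q)V_T^{(k)})$.
- In Section 6, we prove our main result: no algorithm improves on the better of these two rates, even with $Q$ exact implicit updates per round. In particular, regret $O(1+V_T^{(3)})$ requires $e^{\Omega(d)}$ queries. We also prove hardness for explicitly given losses.
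- In Section 7, we attain the optimal rate at several orders at once, without knowing the variabilities.

## 2 Related work

**Temporal Variability.** Bounds in terms of $V_T^{(1)}$ appear in Besbes et al. (2015), Jadbabaie et al. (2015), and Campolongo and Orabona (2020, 2021). Scroccaro et al. (2022) replace $\ell_{t-1}$ by a general prediction of $\ell_t$, which they require to be convex. Higher-order differences of the *comparators* are studied by Baby and Wang (2020) and Wang et al. (2026). Here the comparators are unrestricted.

**Extrapolation.** Bastianello et al. (2020) predict the next cost by polynomial extrapolation. They apply this to a smooth, strongly convex term whose curvature does not change in time, and predict the nonsmooth term by its last value. Our lower bound shows that, for general convex losses in high dimension, the last value cannot be efficiently improved upon. We know of no earlier lower bound of this kind.

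**Approximately Convex Functions.** A function within $\varepsilon$ of a convex one can be minimized to accuracy $O(d\varepsilon)$ with polynomially many evaluations (Belloni et al., 2015), building on Applegate and Kannan (1991). Singer and Vondrák (2015) and Risteski and Li (2016) prove lower bounds by using the oracle's error to conceal a random optimum.

We borrow this idea, but their bounds do not apply to our problem. Our oracle is exact, and every function it exposes is convex and can be minimized with one query. To pass from queries to running time, we follow Dobzinski and Vondrák (2012) in encoding a unique satisfying assignment with a list-decodable code.

## 3 Definitions

Throughout, $d,T\ge2$, and $\mathcal V\subset\mathbb R^d$ is a known non-empty compact convex set. The losses $\ell_t:\mathcal V\to[0,1]$ are continuous, convex, and fixed before the game. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal V$, $\Delta_d$ for the probability simplex, and $a_+=\max\{a,0\}$. Positive constants $c_k,C_k$ depend only on $k$ and may change between lines.

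A *$Q$-query algorithm* may be randomized and has unlimited computation. It learns about the losses only through queries. In round $t$, before choosing $x_t$, it makes at most $Q$ adaptive queries of the following types.

- A *local query* specifies $\tau<t$ and $x\in\mathcal V$. It returns the value and the subdifferential of $\ell_\tau$ at $x$.
- An *implicit query* specifies weights $a_\tau\ge0$ and a proper closed convex function $\psi:\mathcal V\to(-\infty,\infty]$. It returns the minimizer of $\psi+\sum_{\tau<t}a_\tau\ell_\tau$ of least Euclidean norm.

One implicit query performs a greedy step, an implicit Mirror Descent step, or a step of Follow the Regularized Leader with full losses.

## 4 The greedy strategy at higher orders

**Algorithm 1 (Greedy).** Start at any $x_1\in\mathcal V$, and set $x_{t+1}\in\operatorname{argmin}_{\mathcal V}\ell_t$.

This strategy makes no attempt to follow a trend. Nevertheless, it pays only for changes in the trend.

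**Theorem 4.1.** *Algorithm 1 satisfies $R_T\le3+V_T^{(2)}$.*

*Proof.* For $t\ge2$ we have $\ell_{t-1}(x_t)\le\ell_{t-1}(x_{t+1})$. Hence

$$
\ell_t(x_t)-\ell_t(x_{t+1})\le D\ell_t(x_t)-D\ell_t(x_{t+1}).
$$

The first round contributes at most one. Summing the other rounds and grouping terms evaluated at the same point gives

$$
R_T\le1+D\ell_2(x_2)-D\ell_T(x_{T+1})+\sum_{t=3}^TD^2\ell_t(x_t)\le3+V_T^{(2)}.\qquad\square
$$

Higher orders follow from a discrete form of the classical Landau–Kolmogorov inequality, proved in Appendix A.

**Lemma 4.2.** *For $k\ge2$, we have $V_T^{(2)}\le C_k\big(1+T^{1-2/k}(V_T^{(k)})^{2/k}\big)$.*

**Corollary 4.3.** *For every $k\ge2$, Algorithm 1 satisfies*

$$
R_T\le C_k\big(1+T^{1-2/k}(V_T^{(k)})^{2/k}\big).
$$

**Remark.** Let $\ell_t(x)=f(x,t/\sqrt T)$, where $f$ has a bounded second derivative in time. Then $V_T^{(1)}$ can be of order $\sqrt T$, while Theorem 4.1 gives constant regret. No smoothness in $x$ is needed.

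## 5 Extrapolating the losses

For $t>k$, the past losses determine the prediction

$$
\hat\ell_t\triangleq\sum_{j=1}^k(-1)^{j+1}\binom kj\ell_{t-j}=\ell_t-D^k\ell_t.
$$

A minimizer of $\hat\ell_t$ has regret at most $2\|D^k\ell_t\|_\infty$ in round $t$. With unrestricted access to the losses, we therefore get

$$
R_T\le k+2V_T^{(k)}.\tag{1}
$$

However, $\hat\ell_t$ has negative coefficients and need not be convex. We only know that it is close to a convex function. The next lemma applies the method of Applegate and Kannan (1991) and Belloni et al. (2015). Appendix B proves the form we need.

**Lemma 5.1.** *There are absolute integer constants $C_0,C$ with the following property. For every integer $N\ge(dT)^{C_0}$, there is a randomized procedure that evaluates $F:\mathcal V\to\mathbb R$ at most $N$ times and returns $x\in\mathcal V$ such that, for every continuous convex $f:\mathcal V\to[0,1]$,*

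$$
\mathbb Ef(x)-\min_{\mathcal V}f\le C\Big(1+\frac d{\ln N}\Big)\|F-f\|_\infty+\frac CT.
$$

**Algorithm 2 (Extrapolation of order $k$).** Play arbitrarily for $t\le k$. For $t>k$, play the output of Lemma 5.1 applied to $F=\hat\ell_t$.

**Theorem 5.2.** *For $N\ge(dT)^{C_0}$, Algorithm 2 makes at most $kN$ local queries per round and satisfies*

$$
\mathbb ER_T\le k+C+C\Big(1+\frac d{\ln N}\Big)V_T^{(k)}.
$$

*Proof.* An evaluation of $\hat\ell_t$ takes $k$ queries. Apply Lemma 5.1 with $f=\ell_t$ and sum over $t>k$. $\square$

## 6 A barrier at order three

Algorithm 2 ignores the convexity of the past losses, so one might hope that implicit updates could remove its dimension factor. We now show that they cannot.

**Theorem 6.1.** *Let $k\ge2$, $0\le V\le T$, and $Q\ge T$. For every $Q$-query algorithm on $\Delta_d$, there is a sequence of losses with $V_T^{(k)}\le V$ and*

$$
\mathbb ER_T\ge c_k\Big(1+\min\Big\{T^{1-2/k}V^{2/k},\ \Big(1+\frac d{\ln Q}\Big)V\Big\}\Big).
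$$

In the construction, round $\tau$ offers a reward at a secret location. To keep $V_T^{(k)}$ small, a close copy of this reward must be present in the preceding rounds. We truncate the copy so that queries cannot find it. Truncation destroys convexity, which we restore by adding a convex mask that does not depend on the secret.

In round $t$, the mask has weight roughly $(t-\tau)^2$, so it vanishes exactly when the reward is due. This weight has second differences of constant size and very small third differences. That is why the barrier appears at order three.

### 6.1 The construction

Fix integers $n\ge2$, $q\ge1$, $s$, and $1\le r\le s/2$ with $n+sq\le d$. Fix also a threshold $0<\theta\le1/(6s)$.

Write $x\in\Delta_d$ as $(z,y)$. The $n$ coordinates of $z$ are called *slots* and are indexed modulo $n$. Label $sq$ of the coordinates of $y$ by pairs $(i,a)\in[s]\times[q]$, where $i$ is a *block* and $a$ is a *symbol*. Let $\bar y=(y-\theta)_+$ coordinatewise, and put $b_j=z_j-\frac12$. For a word $w\in[q]^s$, define

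$$
A_w(y)=\min_{I\subseteq[s],\,|I|=r}\ \sum_{i\in I}y_{i,w_i}.
$$

The reward, its truncated copy, and the mask in slot $j$ are

$$
P_{j,w}=\min\{A_w(y),(b_j)_+\},\qquad
\tilde P_{j,w}=\min\{A_w(\bar y),(b_j)_+\},\qquad
G_j=(\|\bar y\|_1+2b_j)_+.
$$

We say that $x$ *misses* $w$ if $y_{i,w_i}<\theta$ for at least $r$ blocks $i$. Otherwise, $x$ *hits* $w$.

**Lemma 6.2.** *The following statements hold on $\Delta_d$.*

1. *We have $0\le\tilde P_{j,w}\le P_{j,w}\le(b_j)_+$, $\ P_{j,w}-\tilde P_{j,w}\le r\theta$, and $0\le G_j\le2z_j$.*
2. *The functions $(b_j)_+-P_{j,w}$ and $(b_j)_++G_j-\tilde P_{j,w}$ are convex.*
3. *If $x$ misses $w$, then $\tilde P_{j,w}$ vanishes in a neighborhood of $x$.*

*Proof.* The first statement follows from $0\le y-\bar y\le\theta$ and $\|\bar y\|_1\le1$. For the third, missing $w$ is an open condition that forces $A_w(\bar y)=0$.

For the second, $A_w$ is nonnegative and concave. Thus $(b_j)_+-P_{j,w}=(b_j-A_w(y))_+$ is convex. Now write $g=\|\bar y\|_1$, $A=A_w(\bar y)$, and $b=b_j$. The other function equals

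$$
(g+2b)_++(b-A)_+=\max\{0,\ g+2b,\ b-A,\ g-A+3b\}.
$$

The third entry can be dropped: if it is positive, then $b>0$ and the fourth entry is larger. The function $g$ is convex. So is $g-A$, because it is the maximum over $I$ of the sum of the coordinates of $\bar y$ outside $\{(i,w_i):i\in I\}$. $\square$

We now introduce time. Define the weights

$$
\alpha(u)=\frac{\sin^2(\pi u/n)}{\sin^2(\pi/n)},\qquad
\beta(u)=\varphi(u/n),\qquad\text{where }\varphi(v)=(1-4v^2)_+^{k+1}.
$$

For an integer $u$, we have $\alpha(u)=0$ if $n$ divides $u$, and $1\le\alpha(u)\le n^2/4$ otherwise. Given words $w^1,\dots,w^T$, abbreviate $P_t=P_{t\bmod n,\,w^t}$, and likewise for $\tilde P_t$. Set

$$
L_t=\|y\|_1+\sum_{j\in\mathbb Z_n}\Big[(b_j)_++\alpha(t-j)(z_j+G_j)\Big]-P_t-\sum_{\tau\in[T]\setminus\{t\}}\beta(t-\tau)\tilde P_\tau.\tag{2}
$$

**Lemma 6.3.** *Let $k\ge3$. There is $K\ge1$, depending only on $k$, such that the following hold for all choices of the words.*

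1. *$L_t$ is convex with values in $[0,n^2]$. This remains true if any term of the last sum in (2) is deleted.*
2. *If $x$ misses $w^t$, then $L_t(x)-\min L_t\ge r/(6s)$.*
3. *For $k<t\le T$, we have $\|D^kL_t\|_\infty\le K(n^{2-k}+r\theta)$.*

*Proof.* Group the terms of (2), other than $\|y\|_1$, by slot. Since $\beta(t-\tau)\ne0$ requires $|t-\tau|<n/2$, each slot contains at most one reward term.

The slot $j\equiv t$ contributes $(b_j)_+-P_t$, which is convex. Any other slot has weights $\alpha\ge1$ and $\beta\in[0,1]$, where $\beta=0$ if its reward term is absent or deleted. It contributes

$$
\beta\big[(b_j)_++G_j-\tilde P_\tau\big]+(1-\beta)(b_j)_++(\alpha-\beta)G_j+\alpha z_j.
$$

By Lemma 6.2, this is convex and at least $z_j$. Therefore $L_t$ is convex, and

$$
L_t\ge1-z_t+(z_t-\tfrac12)_+-P_t\ge\tfrac12-P_t\ge0.\tag{3}
$$

Also, $\sum_j(z_j+G_j)\le3$, so $L_t\le1+3n^2/4\le n^2$. This proves the first statement.

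If $x$ misses $w^t$, then $P_t(x)\le r\theta$, and (3) gives $L_t(x)\ge\frac12-\frac r{6s}$. Compare this with the point that has mass $2/3$ on slot $t$ and mass $1/(3s)$ on each coordinate $(i,w_i^t)$. All other slots contribute zero there, so its loss is $\frac13+\frac16-\frac r{3s}$. This proves the second statement.

For the third, use $\beta(0)=1$ to write $L_t$ as a function independent of $t$, plus

$$
\sum_j\alpha(t-j)(z_j+G_j)\ -\ \sum_{\tau=1}^T\beta(t-\tau)\tilde P_\tau\ -\ (P_t-\tilde P_t).
$$

We bound the $k$-th difference of each part.

- Since $2\sin^2(\pi u/n)=1-\cos(2\pi u/n)$, we have $|D^k\alpha|\le2^{k-1}\sin^{k-2}(\pi/n)$. The first part contributes at most $C_kn^{2-k}$.
- Since $\varphi\in C^k(\mathbb R)$, we have $|D^k\beta|\le C_kn^{-k}$. Moreover, $D^k\beta$ is nonzero at no more than $n+k$ integers. The second part contributes at most $C_kn^{1-k}$.
- By Lemma 6.2, the last part contributes at most $2^kr\theta$. $\square$

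### 6.2 Proof of the query lower bound

It suffices to give a distribution over admissible sequences with large expected regret.

**Two simple instances.** Let $x(1)$ be the first coordinate of $x$. Use a fair coin to choose $\ell_t(x)=\sigma x(1)$ or $\ell_t(x)=\sigma(1-x(1))$. With $\sigma=1$ and one coin shared by all rounds, the variability is zero and $\mathbb ER_T\ge1/2$. With $\sigma=2^{-k}V/T$ and independent coins, $V_T^{(k)}\le V$ and $\mathbb ER_T=2^{-k-1}V$.

The first instance accounts for the additive constant. Together, the two prove the theorem when $V=0$, when $k=2$, or when $d/\ln Q$ is bounded by an absolute constant.

**Parameters.** Let $k\ge3$ and $\varepsilon=V/T\in(0,1]$. Set

$$
r=\lceil\log_2(4QT)\rceil,\qquad s=2r,\qquad q=\lfloor d/(4r)\rfloor.
$$

Since $Q\ge T\ge2$, we have $r\le8\ln Q$. If $q<96$, then $d/\ln Q$ is bounded and we are done. Otherwise, take

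$$
\theta=\frac{16}{sq},\qquad\rho=\min\{q,\varepsilon^{2/k-1}\},\qquad n=\max\{2,\lceil\rho^{1/(k-2)}\rceil\}.
$$

Then $\theta\le1/(6s)$ and $n\le q\le sq\le d/2$, so the construction applies. Lemma 6.3 gives $\|D^kL_t\|_\infty\le K(1/\rho+8/q)\le9K/\rho$.

Draw the words independently and uniformly, and let

$$
\ell_t=\sigma L_t,\qquad\sigma=\frac{\rho\varepsilon}{9K}.
$$

Thus $V_T^{(k)}\le V$. Since $n\le2\rho^{1/(k-2)}$, we also have $\sigma n^2\le\frac49\rho^{k/(k-2)}\varepsilon\le1$. Hence the losses take values in $[0,1]$.

**A fixed point rarely hits.** Fix $x\in\Delta_d$, and let $p_i$ be the fraction of symbols $a$ with $y_{i,a}\ge\theta$. At most $1/\theta$ coordinates reach the threshold, so $\sum_ip_i\le1/(q\theta)=r/8$. A hit requires $y_{i,w_i}\ge\theta$ in at least $r$ blocks. For a uniform word, its probability is therefore at most

$$
\sum_{|I|=r}\prod_{i\in I}p_i\le\frac{(r/8)^r}{r!}\le(e/8)^r\le2^{-r}.\tag{4}
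$$

**Queries rarely reveal the next word.** Fix a round $t$, the coins of the algorithm, and all words except $w^t$. For $\tau<t$, obtain $\ell_\tau^0$ from $\ell_\tau$ by deleting the term containing $\tilde P_t$. These functions are convex and do not depend on $w^t$.

Run the algorithm on $\ell_1^0,\dots,\ell_{t-1}^0$. Record the points of its local queries, the answers to its implicit queries, and its output in round $t$. These are at most $QT+1$ points, all independent of $w^t$. By (4), they all miss $w^t$ with probability at least $1/2$.

On this event, Lemma 6.2 shows that $\ell_\tau$ and $\ell_\tau^0$ agree near every recorded point. We claim, by induction over the queries, that the run on the true losses is identical. The claim is clear for a local query.

Suppose an implicit query returns $x$ in the modified run. The true and modified objectives are convex and agree near $x$. Hence $x$ is a local, and therefore global, minimizer of the true objective. The two sets of minimizers are convex and agree near $x$. So $x$ also has the least norm in the true set, which proves the claim.

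It follows that $x_t$ misses $w^t$ with probability at least $1/2$. A miss costs at least $\sigma/12$, and every round has nonnegative regret. Consequently,

$$
\mathbb ER_T\ge\frac{\sigma T}{24}=\frac{\min\{qV,\ T^{1-2/k}V^{2/k}\}}{216K}.
$$

Finally, $q\ge d/(8r)\ge d/(64\ln Q)$, so $65q\ge1+d/\ln Q$. $\square$

### 6.3 Explicitly given losses

Full information could also mean that the learner sees a description of each loss. We call the losses *explicit* if, after round $t$, the learner receives a program that evaluates $\ell_t$ at any rational point to any requested number of bits. The program has size polynomial in $d,T$. Its running time is polynomial in $d,T$, the input length, and the number of bits.

**Theorem 6.4.** *Fix $k\ge3$, $\eta\in(0,1)$, and $a>0$. Suppose that a randomized polynomial-time learner guarantees*

$$
\mathbb ER_T\le d^{1-\eta}V_T^{(k)}+d^aT^{1-\eta}
$$

*for all $d,T$ and all explicit losses on $\Delta_d$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

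The proof, in Appendix C, uses the same losses (2). Each word encodes the solution of a satisfiability problem, in such a way that the truncated reward can be evaluated without knowing the solution.

## 7 Adapting to different orders

The better choice between Algorithms 1 and 2 depends on unknown variabilities. Since the regret in each round is nonnegative, Hedge (Freund and Schapire, 1997) with a constant learning rate suffices to combine them.

**Algorithm 3.** Fix $\kappa\ge2$. Run Algorithm 1, and Algorithm 2 at orders $3,\dots,\kappa$. Average their outputs $x_t^i$ with weights $p_{t,i}\propto\exp(-\sum_{\tau<t}\ell_\tau(x_\tau^i))$.

**Theorem 7.1.** *For $N\ge(dT)^{C_0}$, Algorithm 3 makes at most $\kappa^2N$ queries per round. For every $2\le k\le\kappa$, it satisfies*

$$
\mathbb ER_T\le2\ln\kappa+C_k\Big(1+\min\Big\{T^{1-2/k}(V_T^{(k)})^{2/k},\ \Big(1+\frac d{\ln N}\Big)V_T^{(k)}\Big\}\Big).
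$$

*Proof.* The number of queries is at most $\kappa+N\sum_{k=3}^\kappa k\le\kappa^2N$.

Let $\xi_{t,i}=\ell_t(x_t^i)-\min\ell_t\in[0,1]$ and $W_t=\sum_i\exp(-\sum_{\tau\le t}\xi_{\tau,i})$. Replacing the losses by $\xi_{t,i}$ does not change the weights. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we have

$$
\ln(W_t/W_{t-1})\le-\tfrac12\sum_ip_{t,i}\xi_{t,i}.
$$

Summing and using convexity gives $R_T\le2\ln\kappa+2\sum_t\xi_{t,i}$ for every $i$. Take expectations, and apply Corollary 4.3 and Theorem 5.2. $\square$

Taking $\kappa=k$ and $N=\lfloor Q/k^2\rfloor$, and using Theorem 6.1, gives the minimax rate.

**Corollary 7.2.** *Let $k\ge2$, $0\le V\le T$, and $Q\ge k^2(dT)^{C_0}$. Up to factors depending only on $k$,*

$$
\sup_{\mathcal V\subset\mathbb R^d}\ \inf_{Q\text{-query algorithms}}\ \sup_{V_T^{(k)}\le V}\mathbb ER_T\ \asymp\ 1+\min\Big\{T^{1-2/k}V^{2/k},\ \Big(1+\frac d{\ln Q}\Big)V\Big\}.
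$$

**Discussion.** When $d/\ln Q\ge(T/V)^{1-2/k}$, one greedy step per round is as good, up to a constant, as any use of $Q$ queries.

For example, take $k=3$, $V=1$, and $T=d^3$. By (1), constant regret is possible. The greedy strategy has regret $O(d)$, every algorithm with polynomially many queries has regret $\Omega(d/\ln d)$, and constant regret requires $e^{\Omega(d)}$ queries per round.

## 8 Conclusion

Exact minimization of the losses gives regret proportional to the temporal variability at orders one and two. At higher orders, the past still predicts the next loss accurately, but finding the minimizer of the prediction becomes hard. We determined the resulting trade-off between regret and queries up to constants depending on the order.

Our upper bounds hold on every compact convex domain, while the lower bound uses piecewise linear losses on the simplex. The sharp trade-off on the Euclidean ball, or for losses that are smooth in $x$, is not settled here.

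## A Interpolating between orders

*Proof of Lemma 4.2.* The claim is immediate if $k=2$ or $T<2k$. Otherwise, put $V=V_T^{(k)}\le2^kT$ and $h_0=\lfloor T/(2k)\rfloor$. Fix an integer $1\le h\le h_0$, and let $W=(k-1)h$.

Consider numbers $f_0,\dots,f_W\in[0,1]$, and set $S=\sum_{j=k}^W|D^kf_j|$. Let $p$ be the polynomial of degree less than $k$ with $p(j)=f_j$ for $0\le j<k$. The errors $e_j=f_j-p(j)$ vanish for $j<k$ and satisfy $D^ke=D^kf$. One summation gives $|D^{k-1}e_j|\le S$, and $k-1$ further summations give $|e_j|\le W^{k-1}S$.

Thus $|p|\le1+W^{k-1}S$ at the $k$ nodes $0,h,\dots,(k-1)h$. Lagrange's formula then gives $|p''|\le C_kh^{-2}(1+W^{k-1}S)$ on $[0,W]$. Since $p$ agrees with $f$ at $0,1,2$,

$$
|f_2-2f_1+f_0|\le C_k(h^{-2}+h^{k-3}S).
$$

For $1\le t\le T-2$, apply this with $f_j=\ell_{t+j}(x)$ if $t\le T/2$, and with $f_j=\ell_{t+2-j}(x)$ otherwise. These windows lie in $[T]$, and each $k$-th difference occurs in at most $2(W+1)$ of them. Maximizing over $x$ and summing over $t$ gives

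$$
V_T^{(2)}\le C_k(Th^{-2}+h^{k-2}V).
$$

Choose $h=\min\{h_0,\lceil(T/V)^{1/k}\rceil\}$, with $h=h_0$ if $V=0$. Since $(T/V)^{1/k}\ge1/2$, we have $h\le3(T/V)^{1/k}$, which bounds the second term. The first is at most $Th_0^{-2}+T^{1-2/k}V^{2/k}$, and $Th_0^{-2}\le8k$. $\square$

## B Minimizing an approximately convex function

We use two standard results.

- **Isoperimetry** (Lovász and Simonovits, 1993). Let $\mu$ be a continuous log-concave probability density on a convex body of diameter $L$. If a polyhedral surface separates the body into $S$ and its complement, the integral of $\mu$ over that surface is at least $\min\{\mu(S),1-\mu(S)\}/L$.
- **Mixing** (Sinclair and Jerrum, 1989). Consider a finite lazy reversible chain with stationary law $\pi$ and conductance $\Phi$. After $j$ steps from any state, its total variation distance from $\pi$ is at most $(1-\Phi^2/2)^j/\min_v\pi(v)$.

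*Proof of Lemma 5.1.* Clip $F$ to $[0,1]$, which cannot increase its distance from $f$, and let $\varepsilon=\|F-f\|_\infty\le1$. We may assume that $\mathcal V$ is full-dimensional, by taking its product with a cube if necessary. By John's theorem, after an affine change of variables, $B\subseteq\mathcal V\subseteq dB$, where $B$ is the Euclidean unit ball.

**Extension.** Let $\gamma$ be the gauge of $\mathcal V$, which is convex and 1-Lipschitz, and put $\Gamma=2T(\gamma-1)+2$. Define $\hat f=\max\{f,\Gamma\}$ on $\mathcal V$ and $\hat f=\Gamma$ outside. Define $\hat F$ from $F$ in the same way. Then $|\hat F-\hat f|\le\varepsilon$.

On $\{\gamma>1-1/(2T)\}$, we have $\hat f=\Gamma$. Each point of $\{\gamma<1-1/(4T)\}$ is the center of a ball of radius $1/(4T)$ inside $\mathcal V$, so the subgradients of $f$ there have norm at most $4T$. These two open sets cover $\mathbb R^d$. Hence $\hat f$ is convex and $4T$-Lipschitz. Scaling a minimizer of $f$ by $1-1/T$ shows that

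$$
\hat f^*\triangleq\min\hat f\le\min f+1/T.
$$

**The procedure.** Put $m=\min\{d,(\ln N)/32\}$, which is at least one for large $C_0$. Divide $\mathcal K=[-d,d]^d$ into cubes of side $\delta=1/(4d^2T^2)$.

For each power of two $\lambda\in[1,dT]$, consider the lazy nearest-neighbor Metropolis chain on their centers, with stationary law $\pi\propto e^{-\lambda\hat F}$. Run it $\lceil\log_2T\rceil$ times independently, for the number of steps given below. Replace any endpoint outside $\mathcal V$ by the origin. Among all the resulting points, return one with the smallest value of $F$.

We analyze the largest $\lambda$ in this list with $\lambda\varepsilon\le m$. It satisfies

$$
1/\lambda\le2\varepsilon/m+2/(dT).\tag{5}
$$

**Mixing.** Let $\mu\propto e^{-\lambda\hat f}$ be a probability density on $\mathcal K$. The function $\lambda\hat f$ varies by at most one on a cell. For $x$ in the cell of $v$, we thus have $|\lambda\hat F(v)-\lambda\hat f(x)|\le2m$. It follows that $\pi(v)$ and $\delta^d\mu(x)$ are within a factor $e^{4m}$.

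The stationary flow between adjacent centers is $\min\{\pi(v),\pi(v')\}/(4d)$. This is at least $e^{-4m}\delta/(4d)$ times the integral of $\mu$ over their common facet. Isoperimetry gives

$$
\Phi\ge e^{-8m}\delta/(8d^{5/2}).
$$

Also, $\ln(1/\min_v\pi(v))$ is polynomial in $dT$. Runs of length $e^{16m}(dT)^{O(1)}$ therefore end within total variation distance $1/4$ of $\pi$. Since $e^{16m}\le\sqrt N$, the procedure uses at most $N$ evaluations in total when $C_0$ is large enough.

**Accuracy.** Contracting $\mathcal K$ by a factor of two toward a minimizer of $\hat f$, and using convexity, gives

$$
\int_{\mathcal K}e^{-\lambda(\hat f-\hat f^*)/2}\le2^d\int_{\mathcal K}e^{-\lambda(\hat f-\hat f^*)}.
$$

By Markov's inequality and the comparison between $\pi$ and $\mu$,

$$
\pi\big(\lambda(\hat f-\hat f^*)>12d+1\big)\le e^{4m}2^de^{-6d}\le1/4.
$$

With probability at least $1-1/T$, some endpoint $v$ therefore has $\hat f(v)\le\hat f^*+13d/\lambda$. The corresponding point of $\mathcal V$ has $f$-value at most $\hat f(v)$, since $\hat f\ge1$ outside $\mathcal V$. Selecting according to $F$ loses at most $2\varepsilon$. Hence

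$$
\mathbb Ef(x)-\min f\le2/T+13d/\lambda+2\varepsilon.
$$

The claim follows from (5) and $d/m\le1+32d/\ln N$. $\square$

## C Hardness for explicit losses

*Proof of Theorem 6.4.* Let $\mathcal U_\nu$ be the set of Boolean formulas of bit length at most $\nu$ with exactly one satisfying assignment. Pad that assignment with zeros to obtain $v(\phi)\in\{0,1\}^\nu$.

Valiant and Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. By repeating it and fixing its random bits, polynomial-size circuits computing $v(\phi)$ on $\mathcal U_\nu$ imply $\mathsf{NP}\subseteq\mathsf{P/poly}$. We construct such circuits.

**Parameters.** Let $r=1$ and $s=\nu(\nu+1)$. Let $n$ be the least power of two with $n^\eta\ge144Ks^2$, and set

$$
q=2n,\qquad\theta=1/n,\qquad d=n+sq\le3sn.
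$$

These choices satisfy the conditions of Section 6.1. Let $T$ be the least integer with $T^\eta\ge24sn^2d^a$. All these integers are polynomial in $\nu$.

Use the losses $\ell_t=L_t/n^2$. By Lemma 6.3, $V_T^{(k)}\le2KT/n^3$. The assumed guarantee is therefore at most

$$
\frac T{n^2}\Big(6Ksn^{-\eta}+\frac1{24s}\Big)\le\frac T{12sn^2}.
$$

Each miss costs at least $1/(6sn^2)$. Thus, whenever these losses are given explicitly, the expected number of rounds in which $x_t$ misses $w^t$ is at most $T/2$.

**The code.** Index the $s$ blocks by $(j,i)\in[\nu]\times[\nu+1]$. Encode $v\in\{0,1\}^\nu$ by the word $E(v)$ whose symbol in block $(j,i)$ is $h_{j,i}(v_1,\dots,v_j)$.

Draw the maps $h_{j,i}:\{0,1\}^j\to[q]$ independently from uniform $M$-wise independent families, with $M=sq+\nu$. Random polynomials of degree less than $M$ over a binary field, with truncated outputs, give such maps with polynomial description length and evaluation time.

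Let $H\subseteq[s]\times[q]$ have size at most $n$. Call $u\in\{0,1\}^j$ *consistent* with $H$ if $((j,i),h_{j,i}(u))\in H$ for every $i$. The set $H$ contains at most half the symbols of any block. So any $M$ distinct strings of length $j$ are all consistent with probability at most $2^{-(\nu+1)M}$. A union bound over $j$, $H$, and the strings gives

$$
\nu\,2^{sq}\,2^{\nu M}\,2^{-(\nu+1)M}=\nu2^{-\nu}<1.
$$

We can therefore fix maps for which every such $H$ has fewer than $M$ consistent strings of each length.

**Decoding.** Given $x\in\Delta_d$, let $H$ be the set of labeled coordinates where $y\ge\theta$. Then $|H|\le n$. Since $r=1$, the point $x$ hits $E(v)$ exactly when all prefixes of $v$ are consistent with $H$. Extending consistent prefixes one bit at a time lists all such $v$ in polynomial time.

Given $\phi\in\mathcal U_\nu$, we can test each listed string. We then either recover $v(\phi)$ or learn that $x$ misses $E(v(\phi))$. In the first case we can evaluate $\tilde P_{j,E(v(\phi))}(x)$ directly, and in the second it is zero. Thus the truncated reward is computable in polynomial time from $\phi$ and the fixed code.

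For $\phi_1,\dots,\phi_T\in\mathcal U_\nu$, take $w^t=E(v(\phi_t))$. By (2), the losses are explicit. The program for $\ell_t$ contains the parameters, the code, the formulas, and *only one* assignment, namely $v(\phi_t)$.

**The circuits.** Let $U\subseteq\mathcal U_\nu$ be non-empty, and draw $\phi_1,\dots,\phi_T$ independently and uniformly from $U$. In some round $t$, the learner hits $w^t$ with probability at least $1/2$. By averaging, we can fix its coins and all pairs $(\phi_\tau,v(\phi_\tau))$ with $\tau\ne t$ so that it hits for at least half the choices of $\phi_t\in U$.

Hardwire these data and the code into a circuit. On input $\phi_t$, the circuit writes the programs for $\ell_1,\dots,\ell_{t-1}$, none of which requires $v(\phi_t)$. It then runs the learner and decodes $x_t$. This circuit recovers $v(\phi)$ for at least half of $U$, and its size is bounded by a polynomial in $\nu$ that does not depend on $U$.

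Start with $U=\mathcal U_\nu$, and repeat on the formulas that remain unsolved. Since $|\mathcal U_\nu|\le2^{\nu+1}$, at most $\nu+2$ circuits cover them all. Running these circuits and checking their outputs computes $v(\phi)$ on all of $\mathcal U_\nu$. $\square$
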